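# The complexity of split cuts from extended LP formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a rational polytope described by linear inequalities, with integrality requirements on some variables, we ask whether a given point can be cut off by first adding continuous variables, without changing the projection, and then applying one round of split cuts. For 0-1 mixed-integer sets, this is known to be possible exactly when the point lies outside the integer hull. We show that in general the question is EXP-complete, and therefore has no polynomial-time algorithm. If the input also bounds the number of additional variables, the question is NEXP-complete when the bound is written in binary and $\Sigma_2^p$-complete when it is written in unary. The hardness results hold for pure integer polytopes in $[-\varepsilon,1+\varepsilon]^n$, where $\varepsilon>0$ is any fixed number, $n$ is part of the input, and the coefficients are written in binary. For every $m\ge5$, we also give a three-dimensional polytope with two integer variables and $m$ vertices that needs $m-4$ additional variables to cut off one of its points. This matches the upper bound of Bodur, Dash and Günlük.

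## 1 Introduction

An extended LP formulation of a polytope $P$ is a polyhedron $Q$ in a larger space that projects onto $P$. When $P$ is the continuous relaxation of a mixed-integer set, $P$ and $Q$ give the same LP bound. However, split cuts for $Q$ can imply inequalities that are not valid for the split closure of $P$. This effect was observed by Modaresi, Kılınç and Vielma [10] for conic programs, and by Bodur, Dash, Günlük and Luedtke [3] for stochastic programs.

Bodur, Dash and Günlük [2] showed that there is a strongest extended LP formulation, which has one additional variable for each vertex of $P$. For 0-1 mixed-integer sets its split closure projects onto the integer hull. For general mixed-integer sets the projection can be larger. They note that listing the vertices may be too expensive, and ask for good formulations that are easy to construct. Dash, Günlük and Hildebrand [5] later compared formulations whose additional variables are binary. Here, as in [2], the additional variables are continuous.

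In this paper we ask how hard it is to find out what the strongest formulation achieves. Its projected split closure lies between the integer hull, for which membership is in NP, and the split closure of $P$, for which membership is in coNP. One might therefore expect the set in between to have similar complexity. We show that membership in it is complete for deterministic exponential time (EXP). Thus, unless NP = EXP, this relaxation is harder than the integer program that it relaxes. The jump occurs as soon as the bounds $0\le x_i\le1$ are relaxed by a fixed $\varepsilon>0$, with the dimension part of the input.

We also determine the complexity of deciding whether $q$ additional variables suffice to cut off a point. This problem is NEXP-complete when $q$ is written in binary. It is $\Sigma_2^p$-complete when $q$ is written in unary, and already for $q=n-1$, a number that always suffices for points outside the integer hull in the 0-1 case. In addition, we show that the dimension does not bound the number of additional variables. The bound of [2] in terms of the number of vertices is attained by split cuts in dimension three.

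The earlier hardness results that we know for these closures concern the original space and are at the level of NP. Eisenbrand [7] and Caprara and Letchford [4] proved that separating Chvátal-Gomory cuts and split cuts, respectively, is NP-hard. Lee [9] proved that deciding whether the split closure is empty is NP-hard, even in the 0-1 cube. Recently, Bhardwaj and Narayanan [1] showed that split cuts can be separated in polynomial time in fixed dimension, although split closures of tetrahedra can have exponentially many facets.

Our reductions encode an exponentially large covering problem, with splits as its rows and points of $P$ as its columns. The hardness of such problems is closely related to the P-completeness of positive linear programming, due to Trevisan and Xhafa [15], and to the EXP-hardness of succinct zero-sum games, due to Feigenbaum, Koller and Shor [8]. The main work is to realize the covering problem by a polytope with a short description, in such a way that none of the infinitely many other splits interferes.

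## 2 Preliminaries

Throughout the paper, $P\subseteq\mathbb R^n$ is a polytope with vertex set $V$, and the first $n_1$ variables are integer. We write $s^+=\max\{s,0\}$.

### 2.1 Split cuts for extended LP formulations

An *integral function* is a function $\ell(x)=\pi^Tx-\gamma$ with $\pi\in\mathbb Z^{n_1}\times\{0\}^{n-n_1}$ and $\gamma\in\mathbb Z$. Its split set is $S_\ell=\{x:0<\ell(x)<1\}$. An *extended LP formulation* with $q$ additional variables is a polyhedron $Q\subseteq\mathbb R^{n+q}$ with $\operatorname{proj}_x(Q)=P$. Its split closure is
$$\operatorname{SC}(Q)=\bigcap_\ell\operatorname{conv}\big(Q\setminus(S_\ell\times\mathbb R^q)\big).$$
For $x^*\in P$, let $q(P,x^*)$ be the least $q$ for which some such $Q$ satisfies $x^*\notin\operatorname{proj}_x(\operatorname{SC}(Q))$. If there is no such $Q$, let $q(P,x^*)=\infty$.

The strongest formulation of [2] is
$$X(P)=\Big\{(x,\lambda):x=\sum_{v\in V}\lambda_vv,\ \sum_{v\in V}\lambda_v=1,\ \lambda\ge0\Big\}.$$
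By [2, Theorem 5.1], the projected split closure of $X(P)$ is contained in that of every extended LP formulation. By [2, Corollary 4.6], the same projection can be attained with $|V|-1-\dim(P)$ additional variables. Consequently,
$$x^*\notin\operatorname{proj}_x(\operatorname{SC}(X(P)))\iff q(P,x^*)<\infty\iff q(P,x^*)\le|V|-1-\dim(P).\tag{1}$$

### 2.2 Random points

A point of $X(P)$ is a probability distribution on $V$ together with its mean, so it is convenient to use probabilistic language. All our random variables take finitely many values. For real $a$ and $s$, define
$$\varphi_a(s)=\max\{-(1-a)s,\ a(s-1)\}=(s-a)^+-(1-a)s=as-\min\{a,s\}.$$
This function is convex in $s$. For $a\in[0,1]$, it is nonnegative outside $(0,1)$ and attains its minimum $-a(1-a)$ at $s=a$. We say that a random point $Z$ *respects* an integral function $\ell$ if
$$\mathbb E\,\varphi_a(\ell(Z))\ge0\quad\text{for all }a\in[0,1].\tag{2}$$
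As $\varphi_a(1-s)=\varphi_{1-a}(s)$, respecting $\ell$ is the same as respecting $1-\ell$. For $a=1/2$, inequality (2) reads
$$\mathbb E\,|\ell(Z)-1/2|\ge1/2.\tag{3}$$

The next lemma is a form of the equivalence between split cuts and mixed-integer rounding cuts, due to Nemhauser and Wolsey [11].

**Lemma 2.1.** *$Z$ respects $\ell$ if and only if there is a random variable $\tau$, jointly distributed with $Z$, such that $\mathbb E[\ell(Z)\mid\tau]$ never lies in $(0,1)$.*

*Proof.* If $\tau$ exists, then (2) follows from Jensen's inequality. Conversely, assume (2) and let $f=\mathbb E\,\ell(Z)$. If $f\notin(0,1)$, take $\tau$ constant. Otherwise, choose a real number $a$ and a variable $\tau\in\{0,1\}$ with $\Pr(\tau=1)=f$, such that $\tau=1$ when $\ell(Z)>a$ and $\tau=0$ when $\ell(Z)<a$. Ties are broken at random. Then
$$\mathbb E[\tau\ell(Z)]-f=\mathbb E(\ell(Z)-a)^++af-f=\mathbb E\,\varphi_a(\ell(Z)).$$
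This is nonnegative by (2) if $a\in[0,1]$, and otherwise it is at least $\varphi_a(f)\ge0$. Hence $\mathbb E[\ell(Z)\mid\tau=1]\ge1$ and $\mathbb E[\ell(Z)\mid\tau=0]\le0$. □

In other words, a distribution respects $\ell$ exactly when it is a convex combination of distributions whose means lie outside $S_\ell$. Therefore
$$\operatorname{SC}(X(P))=\{(x,\lambda)\in X(P):\lambda\text{ respects every integral function}\}.\tag{4}$$

## 3 The number of additional variables

We first show that counting additional variables amounts to counting splits.

**Theorem 3.1.** *For $x^*\in P$ and an integer $q\ge0$, the following are equivalent.*

*(i) $q(P,x^*)\le q$.*

*(ii) There are integral functions $\ell_0,\dots,\ell_q$ such that no random point of $P$ with mean $x^*$ respects all of them.*

*(iii) There are integral functions $\ell_0,\dots,\ell_q$, numbers $\alpha_i,\beta_i\ge0$, and an affine function $g$ with $g(x^*)<0$, such that*
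$$\sum_{i=0}^q\max\{-\alpha_i\ell_i(v),\ \beta_i(\ell_i(v)-1)\}\le g(v)\quad\text{for all }v\in V.\tag{5}$$

*Proof.* Assume (i), and let $Q\subseteq\mathbb R^{n+q}$ be a formulation whose projected split closure misses $x^*$. Choose a pre-image $(v,y_v)\in Q$ of every vertex $v$. For each $\ell$, let $C_\ell\subseteq\mathbb R^q$ be the set of vectors $\mathbb E\,y_Z$, where $Z$ ranges over the random vertices with mean $x^*$ that respect $\ell$. This set is compact and convex. By Lemma 2.1,
$$\{x^*\}\times C_\ell\subseteq\operatorname{conv}\big(Q\setminus(S_\ell\times\mathbb R^q)\big).$$
The sets $C_\ell$ thus have no common point, and by Helly's theorem some $q+1$ of them have no common point. This proves (ii) for random vertices. Any random point of $P$ can be turned into a random vertex by writing each of its values as a convex combination of vertices. Doing so preserves the mean and, by convexity, the inequalities (2). Hence (ii) holds.

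Assume (ii). The distributions on $V$ with mean $x^*$ form a polytope. By compactness, finitely many of the inequalities (2) for $\ell_0,\dots,\ell_q$ are already infeasible on it. Farkas' lemma gives multipliers $\mu_{i,a}\ge0$ and an affine function $g$ with $g(x^*)<0$ such that
$$\sum_{i,a}\mu_{i,a}\varphi_a(\ell_i(v))\le g(v)\quad\text{for all }v\in V.$$
A sum of maxima is at least the maximum of the sums. So (5) holds with $\alpha_i=\sum_a(1-a)\mu_{i,a}$ and $\beta_i=\sum_aa\mu_{i,a}$.

Finally, assume (iii), and let $\psi_i$ denote the $i$th term of (5). By convexity, (5) holds on all of $P$. Therefore
$$Q=\Big\{(x,y):x\in P,\quad y_i\ge\psi_i(x)\ \ (i=1,\dots,q),\quad g(x)-\sum_{i=1}^qy_i\ge\psi_0(x)\Big\}$$
is an extended LP formulation of $P$. As $\psi_i\ge0$ outside $S_{\ell_i}$, the inequalities $y_i\ge0$ and $g(x)-\sum_iy_i\ge0$ are split cuts for $Q$. Their sum $g(x)\ge0$ cuts off $x^*$. □

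We next bound the coefficients of the splits that are needed. The rounding argument follows the idea used by Dash, Günlük and Lodi [6] for the mixed-integer rounding closure. We need a bound in terms of the encoding length of $P$, rather than that of $X(P)$.

**Lemma 3.2.** *There is a polynomial $\chi$ with the following property. Let $P$ be given by rational inequalities of encoding length $L$. For every integral function $\ell$ and every $a\in[0,1]$, there is an integral function $\ell'$ of encoding length at most $\chi(L)$ such that $\varphi_a(\ell'(v))\le\varphi_a(\ell(v))$ for all $v\in V$.*

*Proof.* Consider the cone $C\subseteq\mathbb R^{n_1+1}$ of affine functions $g$ of the integer variables that satisfy $g(v)\ge0$ at the vertices with $\ell(v)\ge a$, and $g(v)\le0$ at the other vertices. Each of these inequalities has encoding length polynomial in $L$. Hence $C$ is generated by integral functions of polynomial encoding length [13, Theorem 10.2].

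As $\ell-a\in C$, Carathéodory's theorem gives $\ell-a=\sum_i\mu_ig_i$ with $\mu_i\ge0$ and at most $n_1+1$ generators $g_i$. Let
$$\ell'=\ell-\sum_i\lfloor\mu_i\rfloor g_i=a+\sum_i(\mu_i-\lfloor\mu_i\rfloor)g_i.$$
The first expression shows that $\ell'$ is integral, and the second bounds its coefficients. Both $\ell'-a$ and $\ell-\ell'$ belong to $C$, so $\ell'(v)$ lies between $a$ and $\ell(v)$ for every $v\in V$. The claim follows because $a$ minimizes the convex function $\varphi_a$. □

### 3.1 A three-dimensional example

For 0-1 mixed-integer sets, $n_1-1$ additional variables give the integer hull [2, Theorem 3.4]. We now show that with two general integer variables, the bound in (1) cannot be improved. The splits $x_1+kx_2$ used below also appear in [1], where they define many different facets of one split closure. Here all of them are needed together to cut off a single point.

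**Theorem 3.3.** *For every $m\ge5$, there is a rational three-dimensional polytope $P\subseteq\mathbb R^3$ with $m$ vertices and $n_1=2$, and a point $x^*\in P$, such that $q(P,x^*)=m-4$.*

*Proof.* Let $t=m-2$, and consider the following $t+4$ points in the plane:
$$p_i=(i/t,0)\ \ (i=0,\dots,t),\qquad r_1=(0,1/t),\qquad r_2=(0,-1),\qquad r_3=(t+1,-1).$$
Let $\ell_k=x_1+kx_2$ for $k\in\mathbb Z$, and let $F=\sum_{k=1}^{t-1}\varphi_{k/t}(\ell_k)$. Define $P$ as the convex hull of the points $(p,F(p))$, where $p$ ranges over this list.

Give weight $3t$ to $p_0$ and to $p_t$, weight $3t/2$ to $r_1$, and weight $1$ to each remaining point. For $a\in[0,1]$, let $G(\ell,a)$ be the weighted sum of the values $\varphi_a(\ell(p))$. As $\varphi_a$ is convex and vanishes at $0$ and $1$, the trapezoid rule gives
$$\sum_{i=1}^{t-1}\varphi_a(i/t)\ge t\int_0^1\varphi_a=-\frac t2a(1-a),$$
with equality if $ta\in\mathbb Z$. Writing $s=k/t$, we also have
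$$\varphi_a(\ell_k(r_1))=as-\min\{a,s\},\qquad\varphi_a(\ell_k(r_2))\ge t(1-a)s,\qquad\varphi_a(\ell_k(r_3))\ge ta(1-s),$$
with equality if $0\le k\le t$. Taking the weighted sum yields
$$G(\ell_k,a)\ge t\Big(\frac34|a-s|+(s-a)\Big(\frac14-\frac a2\Big)\Big)\ge\frac t2|a-s|,\tag{6}$$
and $G(\ell_k,k/t)=0$ for $1\le k\le t-1$.

For $i\in\{1,\dots,t-1\}$, move one unit of weight from each of $p_{i-1}$ and $p_{i+1}$ to $p_i$, and let $G_i$ denote the new weighted sum. Then
$$G_i(\ell_k,a)=G(\ell_k,a)-(1/t-|a-i/t|)^+.\tag{7}$$
Let $Z_i$ be the random point $(p,F(p))$, with probabilities proportional to the new weights. The move does not change the mean of $p$, and $\sum_{k=1}^{t-1}G_i(\ell_k,k/t)=-1/t$. Thus all the $Z_i$ have the same mean $x^*$, and $x_3^*<0$. As $F(x_1,x_2)\le x_3$ on $P$, Theorem 3.1(iii) with $g=x_3$ gives $q(P,x^*)\le t-2$.

We claim that $Z_i$ respects every integral function $\ell$ other than $\ell_i$ and $1-\ell_i$. First suppose that $\ell(p_0)$ or $\ell(p_t)$ lies outside $\{0,1\}$. That point contributes at least $(3t-1)\min\{a,1-a\}$ to $G_i(\ell,a)$. The other integer points contribute nonnegative amounts. The non-integer points have total weight at most $5t/2$, and $\varphi_a\ge-\min\{a,1-a\}$. Hence $G_i(\ell,a)\ge0$.

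In the remaining cases, after replacing $\ell$ by $1-\ell$ if necessary, we have $\ell=kx_2$ or $\ell=\ell_k$. In the first case,
$$G_i(\ell,a)=\frac{3t}2\varphi_a(k/t)+2\varphi_a(-k).$$
Both terms are nonnegative if $k\le0$, and their sum is at least $(1-a)k/2$ if $k>0$. In the second case $k\ne i$, so the term subtracted in (7) is at most $|a-k/t|$. The claim then follows from (6).

Any $t-2$ integral functions are therefore all respected by some $Z_i$. By Theorem 3.1, $q(P,x^*)=t-2=m-4$.

It remains to count the vertices. The points above $p_0,p_1,p_t,r_1$ are affinely independent because $F(p_1)<0=F(p_0)=F(p_t)$. So $\dim(P)=3$, and (1) gives $|V|\ge t+2$. On the other hand,
$$p_0=\frac{tr_1+r_2}{t+1},\qquad p_t=\frac{tr_1+r_3}{t+1},\qquad F(r_2)=F(r_3)=-tF(r_1).$$
The points above $p_0$ and $p_t$ are thus not vertices, and $|V|=t+2=m$. □

## 4 Polytopes close to the 0-1 cube

Fix an integer $D\ge1$ and a rational number $\varepsilon\in(0,1/4]$. A *succinct covering problem* has row set $\{0,1\}^h$, where $h\ge1$, and column set $J=\{0,1\}^{h'}$. It is given by an integer budget $\kappa\ge0$, written in binary, and a Boolean circuit. On input $j\in J$, the circuit lists a set $N_j$ of at most $D$ rows and a cost $c_j\in\{1,\dots,D\}$. We call a set $U$ of rows *blocking* if the system
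$$\sum_{j\in J:\,r\in N_j}y_j\ge1\ \ (r\in U),\qquad\sum_{j\in J}c_jy_j\le\kappa,\qquad y\in\mathbb R^J_+\tag{8}$$
is infeasible. Let $b$ be the least size of a blocking set, with $b=\infty$ if there is none. In this section we construct a polytope $P$ and a point $z$ for which $q(P,z)$ is approximately $b$.

### 4.1 Covering constraints as split cuts

Let $d$ be the number of nonempty sets $I\subseteq\{1,\dots,h\}$ of size at most $D$. For a row $r$, define $\hat r\in\{0,1\}^d$ by $\hat r_I=\prod_{i\in I}r_i$. We identify an affine function $v(k)$ of $k\in\mathbb R^d$ with its coefficient vector in $\mathbb R^{d+1}$, so that $v(k)=(1,k)^Tv$. The unit vectors of this space are $e_0,\dots,e_d$, with $e_0$ corresponding to the constant term.

For $j\in J$, the expression $1-\prod_{r'\in N_j}\operatorname{dist}(r,r')$, where dist is the Hamming distance, is a polynomial in $r$ of degree at most $D$. Making it multilinear gives an affine function $g_j$ with integer coefficients such that
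$$g_j(\hat r)^+=\begin{cases}1,&r\in N_j,\\0,&r\notin N_j.\end{cases}\tag{9}$$
Let $g_j$, for $j$ in a separate index set $H$, be the functions from the standard linearization of the products $\hat r_I$:
$$-k_I,\qquad k_{\{i\}}-1,\qquad k_I-k_{\{i\}}\ \ (i\in I),\qquad\sum_{i\in I}k_{\{i\}}-k_I-|I|+1.$$
All of these are nonpositive at every $\hat r$. At any other point of $\mathbb Z^d$, one of them is at least $1$. For every $j\in J\cup H$ we have $\|g_j\|_1\le B:=1+(2h)^D$. Put
$$\theta=\frac\varepsilon B,\qquad p=\frac{\varepsilon}{4(\kappa+|H|)},\qquad\eta=2\theta p,\qquad\bar v=\Big(\frac12-\eta\Big)e_0,$$
and note that $0<\eta\le\varepsilon/8$.

A *label* is an element of $J\cup H$ or one of $2(d+1)$ further symbols, which we call *correctors*. With each label $j$ we associate a vector $v^j\in\mathbb R^{d+1}$. For $j\in J\cup H$, let $v^j=-\theta g_j$. The vectors of the correctors are $e_0/2\pm\varepsilon e_i$ for $i=0,\dots,d$. Let $c_j=0$ for $j\notin J$, and define
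$$s^j=\varepsilon\Big(\bar v-v^j,\ \frac{p\kappa-c_j}{D}\Big)\in[-\varepsilon,\varepsilon]^{d+2}.$$
For a random label $j$, the condition $\mathbb E\,s^j\ge0$ says that $\mathbb E\,v^j\le\bar v$ componentwise and $\mathbb E\,c_j\le p\kappa$.

The next lemma translates (8) into inequalities of the form (3).

**Lemma 4.1.** *Let $U$ be a set of rows.*

*(i) If a random label $j$ satisfies $\mathbb E\,s^j\ge0$ and $\mathbb E|v^j(\hat r)|\ge1/2$ for all $r\in U$, then $U$ is not blocking.*

*(ii) If $U$ is not blocking, then some random label $j$ satisfies $\mathbb E\,s^j\ge0$ and $\mathbb E|\pi^Tv^j|\ge1/2$ for all $\pi\in\mathbb Z^{d+1}$ with $\pi_0$ odd, except possibly for $\pi=\pm(1,\hat r)$ with $r\notin U$.*

*Proof.* Both parts use the identity
$$\mathbb E|v^j(k)|=\mathbb E\,v^j(k)+2\,\mathbb E(-v^j(k))^+.\tag{10}$$

(i) Let $y_j=\Pr(j)/p$ for $j\in J$. Then $\sum_jc_jy_j\le\kappa$. Let $r\in U$. As $\hat r\ge0$, we have $\mathbb E\,v^j(\hat r)\le1/2-\eta$. Correctors and labels in $H$ satisfy $v^j(\hat r)\ge0$. Thus (9) and (10) give
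$$\frac12\le\frac12-\eta+\eta\sum_{j\in J:\,r\in N_j}y_j,$$
and $y$ satisfies (8).

(ii) Take a solution $y$ of (8), and extend it by $y_j=1$ for $j\in H$. Give each $j\in J\cup H$ probability $py_j$. As the columns have cost at least $1$, these probabilities sum to some $\rho\le p(\kappa+|H|)=\varepsilon/4$. Define $\delta\in\mathbb R^{d+1}$ by
$$(1-\rho)\delta=\Big(\frac\rho2-\eta\Big)e_0+\theta p\sum_{j\in J\cup H}y_jg_j.$$
The right-hand side has $1$-norm at most $\rho/2+\eta+\rho\varepsilon\le\varepsilon/2$, so $\|\delta\|_1\le\varepsilon$. We can therefore distribute the remaining probability $1-\rho$ over the correctors so that their vectors have conditional mean $e_0/2+\delta$. Then $\mathbb E\,v^j=\bar v$ and $\mathbb E\,c_j\le p\kappa$.

If $|\pi_0|\ge3$, then $\mathbb E|\pi^Tv^j|\ge|\pi^T\bar v|\ge3(1/2-\eta)\ge1/2$. Otherwise $\pi=\pm(1,k)$, and (10) gives
$$\mathbb E|\pi^Tv^j|\ge\frac12-\eta+\eta\sum_{j\in J\cup H}y_j\,g_j(k)^+.$$
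If $k=\hat r$ with $r\in U$, the last sum is at least $1$ by (8) and (9). If $k$ is not of the form $\hat r$, it is at least $1$ because of a label in $H$. □

### 4.2 A compact description

For a label $j$ and a sign $\sigma\in\{-1,1\}$, let
$$Y(j,\sigma)=\Big\{(x,w)\in\mathbb R^{d+1}\times\mathbb R^{d+2}:\ x=\frac{e_0}2+\sigma v^j,\quad\Big|w_i-\frac12\Big|\le\frac12+s_i^j\ \ (i=0,\dots,d+1)\Big\}.$$
This set is contained in $[-\varepsilon,1+\varepsilon]^{2d+3}$.

The vectors $\sigma v^j$ and $s^j$ can be computed in polynomial time, and they have a common denominator of polynomial encoding length. We can thus construct a circuit of AND and NOT gates that computes the binary digits of their numerators from $(j,\sigma)$. Inputs that do not encode a label are treated as some fixed label.

Let $\xi\in\{0,1\}^N$ list the values of the inputs and gates of this circuit. The gates are expressed by the usual linear constraints on $\xi$, and $\sigma v^j$ and $s^j$ are affine functions of $\xi$. In polynomial time, we therefore obtain a system
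$$A\xi+A'(x,w)\le f$$
with the following property. A binary vector $\xi$ and a pair $(x,w)$ satisfy it if and only if $\xi$ records the computation on some input $(j,\sigma)$ and $(x,w)\in Y(j,\sigma)$.

Using $\xi$ directly as a vector of integer variables would allow splits that combine $x$ with information about the label. To neutralize these splits, we store $\xi$ only up to complementation. Let $P$ be the set of points $(x,w,u_0,u)\in[-\varepsilon,1+\varepsilon]^{2d+3}\times[0,1]^{N+1}$ that satisfy
$$\begin{aligned}Au+A'(x,w)&\le f+Mu_0\mathbf 1,\\A(\mathbf 1-u)+A'(x,w)&\le f+M(1-u_0)\mathbf 1.\end{aligned}\tag{11}$$
Here $M$ is a positive integer of polynomial encoding length, chosen so that both left-hand sides are at most $f+(M/2)\mathbf 1$ on the whole box. All $n=2d+N+4$ variables are integer.

The points of $P$ with binary $(u_0,u)$ are exactly those for which $(u_0,u)$ equals $(0,\xi)$ or $(1,\mathbf 1-\xi)$, where $\xi$ records the computation on some $(j,\sigma)$ and $(x,w)\in Y(j,\sigma)$. Let $z$ be the point with $x=e_0/2$ and all other coordinates equal to $1/2$. By the choice of $M$, we have $z\in P$.

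**Theorem 4.2.** *For fixed $D$ and $\varepsilon$, the polytope $P\subseteq[-\varepsilon,1+\varepsilon]^n$ and the half-integral point $z\in P$ can be constructed from the succinct covering problem in polynomial time. The polytope contains no integer point, and*
$$b-1\le q(P,z)\le b+n-2.$$
*Furthermore, $\operatorname{SC}(X(P))$ is empty if and only if $b<\infty$.*

*Proof.* The construction above takes polynomial time. An integer point of $P$ would have $(x,w)\in Y(j,\sigma)$ for some $j$ and $\sigma$. As $v_0^j\in[-1/4,3/4]$, integrality of $x_0$ forces $v_0^j=1/2$. But then $s_0^j<0$, and so $0<w_0<1$. Hence there is no integer point.

For the upper bound, let $U$ be a blocking set of size $b$. Consider the integral functions $(1,\hat r)^Tx$ for $r\in U$, together with all the coordinates of $w$ and of $(u_0,u)$. There are at most $b+n-1$ of these functions.

Suppose that a random point of $P$ respects all of them. The coordinates of $(u_0,u)$ lie in $[0,1]$, so (3) forces them to be binary with probability one. The random point therefore determines a random label $j$ and a sign $\sigma$ with $(x,w)\in Y(j,\sigma)$. Inequality (3) for $w_i$ gives $\mathbb E\,s_i^j\ge0$, and for $(1,\hat r)^Tx$ it gives $\mathbb E|v^j(\hat r)|\ge1/2$. This contradicts Lemma 4.1(i). Theorem 3.1 now gives $q(P,z)\le b+n-2$. The argument did not use the mean of the random point, so $\operatorname{SC}(X(P))=\emptyset$ by (4).

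For the lower bound, take any finite family of fewer than $b$ integral functions. Let $U$ be the set of rows $r$ such that some member of the family has coefficient vector $\pm(1,\hat r)$ on $x$. Then $|U|<b$, so $U$ is not blocking.

Draw a label $j$ as in Lemma 4.1(ii), and draw uniform signs $\sigma,\sigma_0,\dots,\sigma_{d+1},\sigma'$, independently of each other and of $j$. Let $\xi$ record the computation on $(j,\sigma)$. Define a random point $Z$ by
$$x=\frac{e_0}2+\sigma v^j,\qquad w_i=\frac12+\sigma_i\Big(\frac12+s_i^j\Big),\qquad(u_0,u)=\frac12\mathbf 1+\sigma'\Big((0,\xi)-\frac12\mathbf 1\Big).$$
Then $Z\in P$ and $\mathbb E\,Z=z$. We show that $Z$ respects each function $\ell$ in the family.

This is clear from Lemma 2.1 if $\ell(z)\notin(0,1)$. As $z$ is half-integral, we may therefore assume that $\ell(z)=1/2$. Let $\pi,\pi',\pi''$ be the coefficient vectors of $\ell$ on $x$, $w$ and $(u_0,u)$. Then
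$$\ell(Z)-\frac12=\sigma W+\sum_i\sigma_iW_i+\sigma'W',\tag{12}$$
where
$$W=\pi^Tv^j,\qquad W_i=\pi'_i\Big(\frac12+s_i^j\Big),\qquad W'=(\pi'')^T\Big((0,\xi)-\frac12\mathbf 1\Big).$$
Since $\ell(z)=1/2$, the integer $\pi_0+\sum_i\pi_i'+\mathbf 1^T\pi''$ is odd. Hence at least one of the following cases occurs.

- If $\pi_0$ is odd, then $\mathbb E|W|\ge1/2$ by Lemma 4.1(ii) and the choice of $U$.
- If some $\pi_i'$ is odd, then $\mathbb E|W_i|\ge1/2$ because $\mathbb E\,s_i^j\ge0$.
- If $\mathbf 1^T\pi''$ is odd, then $W'\in1/2+\mathbb Z$, and so $\mathbb E|W'|\ge1/2$.

Thus some term $\sigma^*W^*$ of (12) has $\mathbb E|W^*|\ge1/2$. Let $\tau=\sigma^*\operatorname{sgn}(W^*)$, with $\operatorname{sgn}(0)=1$. This is a uniform sign, because $\sigma^*$ is independent of $W^*$.

The product of $\tau$ with any other term of (12) has mean zero. Indeed, at least one of the two terms involved carries a sign variable from $\sigma_0,\dots,\sigma_{d+1},\sigma'$, and that variable is independent of all the other factors in the product. Consequently $\mathbb E[\tau(\ell(Z)-1/2)]=\mathbb E|W^*|$. Together with $\mathbb E\,\ell(Z)=1/2$, this gives
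$$\mathbb E[\ell(Z)\mid\tau]=\frac12+\tau\,\mathbb E|W^*|\notin(0,1).$$
By Lemma 2.1, $Z$ respects $\ell$.

Theorem 3.1 now gives $q(P,z)\ge b-1$. In particular, if $b=\infty$, then $q(P,z)=\infty$, and $\operatorname{SC}(X(P))$ is nonempty by (1). □

For example, take one column of cost $1$ for each single row, and let $\kappa=2^h-1$. Then $b=2^h$. The resulting polytope has encoding length polynomial in $h$, and it has an extended LP formulation with an empty split closure. Every such formulation has at least $2^h-1$ additional variables.

## 5 Complexity of the strongest extended formulation

We next present a lemma on covering problems that leads to the main result. The reductions use standard techniques, and the first is a succinct counterpart of the result of [15].

**Lemma 5.1.** *Consider succinct covering problems with fixed $D$.*

*(i) For each language in EXP, there is a $D$ for which the language reduces in polynomial time to deciding whether $b<\infty$.*

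*(ii) Let a graph $G$ on $\{0,1\}^{h_0}$ be given by an adjacency circuit, and let $K\ge1$ and a power of two $R$ be given in binary. In polynomial time one can construct a problem with $D=2$ such that $b\le RK$ if $G$ has a stable set of size $K$, and $b\ge RK+R$ otherwise.*

*(iii) For $D=1$, it is $\Sigma_2^p$-hard to distinguish $b=1$ from $b=\infty$.*

*Proof.* (i) Take a deterministic one-tape machine that decides the language in exponential time. Its computation is described by a table $C(t,i)$ with entries in a fixed alphabet $\Gamma$. Here $0\le t<T$ and $i\in\mathbb Z/T\mathbb Z$, where $T$ is exponential in a polynomial of the input length and large enough that the head never travels around the tape. The entries $C(0,i)$ are computable in polynomial time. A fixed rule $\Delta:\Gamma^3\to\Gamma$ computes $C(t+1,i)$ from the *window*
$$\big(C(t,i-1),\,C(t,i),\,C(t,i+1)\big).$$
The input is accepted if and only if an accepting symbol appears in the table.

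Introduce a variable $y(t,i,\omega)\ge0$ for each position $(t,i)$ and each $\omega=(\omega_{-1},\omega_0,\omega_1)\in\Gamma^3$ that contains no accepting symbol. For $t=0$, keep the variable only if $\omega$ is the true window. Impose the equations
$$\sum_\omega y(t,i,\omega)=1\tag{13}$$
for all $t$ and $i$, and
$$\sum_{\omega:\,\omega_e\ne\gamma}y(t,i,\omega)+\sum_{\omega:\,\Delta(\omega)=\gamma}y(t-1,i+e,\omega)=1\tag{14}$$
for all $t\ge1$, all $i$, all $e\in\{-1,0,1\}$ and all $\gamma\in\Gamma$.

If the input is rejected, the indicator vector of the true windows is a solution. Conversely, every solution is supported on the true windows, by induction on $t$. Indeed, for $\gamma=C(t,i+e)$ the second sum in (14) equals $1$ by the induction hypothesis and (13), so the first sum vanishes. By (13), every true window then has a variable, and the input is rejected.

This system has 0-1 coefficients, and each variable occurs in at most $D=3|\Gamma|+1$ equations. Take the equations as rows and the variables as columns, with $c_j=|N_j|$. Each string in $\{0,1\}^h$ that does not name an equation receives its own singleton column of cost $1$. Unused column names receive $N_j=\emptyset$ and cost $1$. The sets $N_j$ are computable in polynomial time. Let $\kappa=2^h$.

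The cost of any $y\ge0$ is at least the total coverage of the rows, with equality if empty columns are not used. So all the rows can be covered within the budget if and only if each can be covered exactly once, that is, if and only if (13)–(14) is feasible. Hence $b<\infty$ exactly when the input is accepted.

(ii) Let $G'$ consist of $R$ disjoint copies of $G$. The rows are the vertices of $G'$. A column is a pair $(r,r')$ of vertices. It has cost $1$, and it covers $\{r,r'\}$ if the two are adjacent and $\{r\}$ otherwise. Let $\kappa=RK-1$. A stable set of $G'$ of size $RK$ is blocking, which proves the first claim.

Now suppose that $G$ has no stable set of size $K$, and let $U$ be blocking. Take a maximal matching in the subgraph induced by $U$, with $\nu$ edges. The unmatched vertices form a stable set, so $|U|-2\nu\le RK-R$. The set $U$ can be covered by $|U|-\nu$ columns, so $|U|-\nu\ge RK$. These two inequalities give $|U|\ge RK+R$.

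(iii) Deciding a sentence $\exists r\,\forall r'\,\Phi(r,r')$, where $\Phi$ is a Boolean formula and $r\in\{0,1\}^h$, is $\Sigma_2^p$-complete [14]. Let the column $(r,r')$ have cost $1$. It covers $\{r\}$ if $\Phi(r,r')$ is false, and nothing otherwise. Let $\kappa=2^h$. If the sentence is true, some row lies in no column, and $b=1$. Otherwise every row has a singleton column, and $b=\infty$. □

Combining Theorem 4.2 and Lemma 5.1 with the results of Section 3, we obtain the following theorem.

**Theorem 5.2.** *Suppose that the input consists of a polytope $P\subseteq\mathbb R^n$ given by rational inequalities, the number of integer variables, and a rational point $x^*\in P$, with coefficients written in binary.*

*(i) Deciding whether $q(P,x^*)<\infty$ is EXP-complete. So is deciding whether $P$ has an extended LP formulation with an empty split closure.*

*(ii) Given also $q$ in binary, deciding whether $q(P,x^*)\le q$ is NEXP-complete.*

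*(iii) Given also $q$ in unary, deciding whether $q(P,x^*)\le q$ is $\Sigma_2^p$-complete, even for $q=n-1$.*

*For every fixed $\varepsilon>0$, the problems remain hard when all variables are integer, $P\subseteq[-\varepsilon,1+\varepsilon]^n$ contains no integer point, and $x^*$ is half-integral.*

*Proof.* We first prove membership in the three classes. Call an integral function *small* if it satisfies the bound in Lemma 3.2. The vertices of $P$ and the small functions can be listed in exponential time. By that lemma, only small functions are needed in (4). The same holds in (5), because each term there has the form $(\alpha_i+\beta_i)\varphi_a(\ell_i(v))$ for some $a\in[0,1]$.

For fixed $\ell$ and $\lambda$, the function $a\mapsto\sum_v\lambda_v\varphi_a(\ell(v))$ is piecewise linear, with breakpoints among the values $\ell(v)$. It is therefore enough to impose (2) at $a=0$, at $a=1$, and at the breakpoints between them. Thus (4) is a linear system of exponential size. By (1), both problems in (i) are in EXP.

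For (ii), guess at most $q+1$ small functions. After scaling so that $g(x^*)\le-1$, finding $\alpha$, $\beta$ and $g$ in (5) is a linear program of exponential size, with one auxiliary variable for each maximum. Hence the problem is in NEXP.

For (iii), again fix $q+1$ small functions. Write (5) as one linear inequality for each vertex and each choice of an entry from every maximum. Together with $\alpha,\beta\ge0$ and $g(x^*)\le-1$, this is a system in $2q+n+3$ unknowns in which each inequality has polynomial encoding length. If it is feasible, it has a solution of polynomial encoding length [13, Theorem 10.2]. We can therefore guess the functions and the solution, and then verify (5) by a universal quantifier over the vertices. Hence the problem is in $\Sigma_2^p$.

For hardness, we may assume that $\varepsilon$ is rational and at most $1/4$. Part (i) follows from Theorem 4.2 and Lemma 5.1(i). For part (iii), apply Theorem 4.2 to the instances of Lemma 5.1(iii). The resulting polytopes have $q(P,z)\le n-1$ if $b=1$, and $q(P,z)=\infty$ if $b=\infty$.

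For part (ii), we use the result of Papadimitriou and Yannakakis [12] that deciding whether a graph given by an adjacency circuit has a clique, or equivalently a stable set, of a given size $K$ is NEXP-complete. Apply Lemma 5.1(ii) and then Theorem 4.2. The dimension $n$ is bounded by a polynomial in the input length and $\log R$. By doubling $R$ repeatedly, we find in polynomial time a value with $R\ge n$. If the stable set exists, then $q(P,z)\le RK+n-2$. Otherwise,
$$q(P,z)\ge RK+R-1>RK+n-2.$$
Taking $q=RK+n-2$ completes the reduction. □

By the time hierarchy theorem, the problems in (i) and (ii) have no polynomial-time algorithms. This conclusion needs no complexity assumption. In contrast, for $P\subseteq[0,1]^n$ the two problems in (i) ask whether $x^*$ lies outside the integer hull and whether the integer hull is empty [2, Theorem 3.3]. Both are then in coNP, so the condition $\varepsilon>0$ cannot be dropped unless NP = EXP.

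## 6 Concluding remarks

The strongest extended LP formulation is defined through the vertices of the LP relaxation. Our results show that its cost does not come only from this particular construction. For general integer variables, matching it can require exponentially many additional variables. Moreover, no polynomial-time algorithm can decide which points it cuts off, whether or not the algorithm builds a formulation.

The reductions use an unbounded number of integer variables and an exponentially small parameter $\eta$. They do not settle the complexity when the number of integer variables is fixed, when the coefficients are written in unary, or when only an approximate answer is required. Theorem 3.3 shows that fixing the dimension does not, by itself, bound the number of additional variables. It would also be interesting to determine the complexity for other families of lattice-free cuts, such as cross cuts.
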